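# Kernel machines with two layers and the width of the hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem for kernel machines with two layers expresses each layer of an optimal architecture by $\ell$ kernel sections, where $\ell$ is the number of examples. The coefficients of the first layer may still span $\ell$ dimensions. In this paper, the theorem is strengthened for a separable kernel in the first layer and a radial kernel in the second. First, for real outputs, a hidden layer of dimension $\ell/2+\sqrt{2\ell}$ is shown to suffice for all losses and all non-decreasing regularizers. The leading term is optimal, since there are least squares problems whose solutions all need $\lfloor \ell/2\rfloor$ dimensions. Second, for Lipschitz losses and square regularization, the hidden dimension of every local minimizer is bounded by an explicit quantity that does not depend on $\ell$. This bound is exactly the worst case. It is finite if and only if the profile of the radial kernel has finite slope at the origin.

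## 1 Introduction

Representer theorems turn regularization problems in a reproducing kernel Hilbert space (RKHS) into problems about finite kernel expansions. Dinuzzo [1, Theorem 1] proved such a theorem for compositions

$$f=f_2\circ f_1,\qquad f_1:X\to Z,\qquad f_2:Z\to Y, \tag{1}$$

where $X$ is a set and $Z,Y$ are Hilbert spaces. It states that, if minimizers exist, one of them is an expansion over the $\ell$ examples in each layer. The result was extended to any depth by Bohn, Griebel and Rieger [2] and by Laforgue, Clémençon and d'Alché-Buc [3], and to superposition networks in [4].

These theorems count centers. The coefficients of the first layer are vectors of $Z$, however, so the size of the machine also depends on the dimension they span, which we call its *width*. If $Z$ is not restricted in advance, the cited results only bound the width by $\ell$. A bound of $\ell$ neurons per layer is known for a different, Banach space model of deep networks [5]. Chen, Li, Liu and Ruan [6] prove that a learned linear first layer has exactly low rank with high probability, when the response depends on a low-dimensional projection of the input. Approximate low rank under weight decay is studied for neural networks in [7, 8]. To our knowledge, the width needed by exact solutions of (1) on arbitrary data has not been determined.

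In this paper, that width is studied for separable kernels in the first layer and radial kernels in the second. Section 2 gives a representer theorem with width at most $\ell/2+\sqrt{2\ell}$ for real outputs. It allows the same losses and regularizers as [1] and does not assume that minimizers exist. The proof combines the dimension count of Barvinok and Pataki [9, 10] with a second-order argument on the signs of the outer coefficients. Section 3 gives a bound independent of $\ell$, valid for any output space and extendable to any depth. Section 4 shows that the first bound is asymptotically sharp and the second is exact. Proofs are collected in the Appendix.

## 2 A representer theorem with bounded width

Let $Z$ and $Y$ be real Hilbert spaces of any dimension. Let $\mathcal H_1,\mathcal H_2$ be the vector-valued RKHS with kernels

$$K^1(x,x')=k(x,x')A,\qquad K^2(z,z')=\psi(\|z-z'\|^2)I_Y,\qquad \psi(s)=\int_{[0,\infty)}e^{-ts}\,d\nu(t). \tag{2}$$

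Here $k$ is any positive semi-definite scalar kernel, and $A$ is a boundedly invertible self-adjoint operator on $Z$ with $0\preceq A\preceq I$. The probability measure $\nu$ is not concentrated at zero.

By Schoenberg's theorem [11], these $\psi$ are all the continuous non-constant profiles with $\psi(0)=1$ that give positive semi-definite radial kernels in every dimension. Their kernel matrices at distinct points are strictly positive definite, as is the case for Gaussians. On $(0,\infty)$, the function $\psi$ is smooth, and both $-\psi'$ and $\psi''$ are positive and strictly decreasing. Put

$$\gamma:=-\psi'(0^+)\in(0,+\infty].$$

This slope is finite for Gaussian and inverse multiquadric kernels and infinite for the Laplace kernel.

**Problem 1.**

$$\min_{f_1\in\mathcal H_1,\ f_2\in\mathcal H_2}\ \sum_{i=1}^{\ell}L_i\big((f_2\circ f_1)(x_i)\big)+R_1(\|f_1\|_{\mathcal H_1})+R_2(\|f_2\|_{\mathcal H_2}).$$

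The losses $L_i:Y\to\mathbb R_+$ are arbitrary. The functions $R_1,R_2:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$ are non-decreasing and not identically $+\infty$. The inputs need not be distinct.

The *width* of a pair $(f_1,f_2)$ is $\dim\operatorname{span}f_1(X)$. A *machine of width $r$* is a pair of width $r$ of the form

$$f_1(x)=\sum_{i=1}^{\ell}K^1(x,x_i)a_i,\qquad f_2(z)=\sum_{i=1}^{\ell}K^2(z,f_1(x_i))b_i,\qquad \dim\operatorname{span}\{a_i\}=r. \tag{3}$$

**Theorem 1.** *For every $(g_1,g_2)\in\mathcal H_1\times\mathcal H_2$, there is a machine $(f_1,f_2)$ of width $r\le\ell-1$ such that*

$$(f_2\circ f_1)(x_i)=(g_2\circ g_1)(x_i)\ \text{ for all } i,\qquad \|f_1\|\le\|g_1\|,\qquad \|f_2\|\le\|g_2\|.$$

*If $Y=\mathbb R$, it can be chosen with*

$$r\le\frac{\ell}{2}+\sqrt{2\ell}. \tag{4}$$

*Hence restricting Problem 1 to such machines changes neither its infimum nor whether the infimum is attained. It is attained if the $L_i$ are weakly lower semi-continuous, the $R_j$ are lower semi-continuous and tend to $+\infty$, and either $A=I$ or $\dim Z<\infty$.*

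The main content is (4), while the existence statement is a standard compactness argument. In an orthonormal basis of the span of $f_1(X)$, the input-output map of the machine is

$$f(x)=\sum_{i=1}^{\ell}K(x,x_i)b_i,\qquad K(x,x')=\psi\Big(\sum_{s=1}^{r}\big(f_1^s(x)-f_1^s(x')\big)^2\Big).$$

Thus the learned kernel is built from only $r$ scalar features.

Some restriction on the kernels is unavoidable. For a general operator-valued $K^1$, the space $\mathcal H_1$ may be spanned by a single function whose $\ell$ training values are linearly independent.

### 2.1 Deformations of the hidden layer

Let $\phi(x)=k(\cdot,x)$ and $\phi_i=\phi(x_i)$. The elements of $\mathcal H_1$ are the maps $f_1(x)=W\phi(x)$, with $W$ a Hilbert–Schmidt operator from the RKHS of $k$ to $Z$, and $\|f_1\|_{\mathcal H_1}=\|A^{-1/2}W\|_{HS}$. We identify $f_1$ with $W$, so that the width is the rank of $W$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\phi_i-\phi_j\}$.

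Denote the *distinct* values among the $W\phi_i$ by $\zeta_1,\dots,\zeta_n$, and put

$$I_p=\{i:W\phi_i=\zeta_p\},\qquad D_{pq}=\|\zeta_p-\zeta_q\|^2.$$

A pair is called *reduced* if

$$W=WP,\qquad f_2=\sum_{p=1}^{n}\psi(\|\cdot-\zeta_p\|^2)\beta_p\quad\text{with }\beta_p\in Y.$$

In that case $E:=\operatorname{range}W$ is spanned by the differences $\zeta_p-\zeta_q$.

**Lemma 1.** *A reduced pair is a machine of width at most $\ell-1$. Any other pair is joined to a reduced one by a continuous path in $\mathcal H_1\times\mathcal H_2$ with constant training outputs. At every point after the start of the path, neither norm exceeds its initial value and at least one is strictly smaller.*

Now fix a reduced pair and a self-adjoint operator $S$ on $E$, and put

$$\Delta_{pq}=\langle\zeta_p-\zeta_q,S(\zeta_p-\zeta_q)\rangle,\qquad \dot\Psi_{pq}=\psi'(D_{pq})\Delta_{pq}\ \ (p\ne q),\qquad \dot\Psi_{pp}=0.$$

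The next lemma changes the metric of $E$ to $I+tS$ and refits the second layer. Parametrization by a metric or Gram matrix is standard [6, 12], and a first variation analogous to (6) is used for ridge regression in [6].

**Lemma 2.** *There is an operator $C\succeq WW^*$ on $E$, independent of $S$, and a continuous family $W_t=W_tP$, defined whenever $I+tS\succeq0$, with the following properties. One has $W_0=W$, $\operatorname{range}W_t\subseteq E$, $\operatorname{rank}W_t=\operatorname{rank}(I+tS)$, and*

$$\|W_t\|^2_{\mathcal H_1}=\|W\|^2_{\mathcal H_1}+t\operatorname{tr}(SC),\qquad \|W_t(\phi_i-\phi_j)\|^2=D_{pq}+t\Delta_{pq}\quad(i\in I_p,\ j\in I_q). \tag{5}$$

*For small $|t|$, there are reduced pairs $(W_t,f_{2,t})$, continuous in $t$, with $f_{2,0}=f_2$ and constant training outputs. The function $N(t)=\|f_{2,t}\|^2$ is smooth, and*

$$N'(0)=-\sum_{p\neq q}\langle\beta_p,\beta_q\rangle\,\psi'(D_{pq})\Delta_{pq}. \tag{6}$$

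*If $Y=\mathbb R$ and $\dot\Psi\beta=0$, then*

$$N'(0)=0,\qquad N''(0)=-\sum_{p\ne q}\beta_p\beta_q\,\psi''(D_{pq})\Delta_{pq}^2. \tag{7}$$

In (7), two coefficients of equal sign contribute a non-positive term. At least half of the non-zero coefficients share a sign. This suggests freezing the distances from the remaining centers to all centers with non-zero coefficient. For $Y=\mathbb R$, put

$$J=\{p:\beta_p\ne0\},\qquad E_1=\operatorname{span}\{\zeta_p-\zeta_q:\ p,q\in J\}.$$

**Lemma 3.** *If $J\neq\emptyset$ and $\dim E_1>|J|/2+\sqrt{2n}-1$, there is an $S$ with $\operatorname{tr}(SC)\le0$, $N'(0)=0$ and $N''(0)<0$.*

Such a deformation lowers the second norm without raising the first. It leaves the training outputs unchanged, which is why no regularity of the losses is needed.

## 3 A width bound independent of the number of examples

Let $\lambda,\mu>0$ and take square regularization in both layers.

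**Problem 2.**

$$\min_{f_1\in\mathcal H_1,\ f_2\in\mathcal H_2}\ \sum_{i=1}^{\ell}L_i\big((f_2\circ f_1)(x_i)\big)+\frac\lambda2\|f_1\|^2_{\mathcal H_1}+\frac\mu2\|f_2\|^2_{\mathcal H_2}.$$

This problem is not convex in general, so local minimizers are also of interest. They are understood in the norm topology. Let

$$\sigma^2=\frac1{2\ell^2}\sum_{i,j}\|\phi_i-\phi_j\|^2\le\max_i k(x_i,x_i)$$

be the variance of the inputs in feature space.

**Theorem 2.** *Every local minimizer of Problem 2 is a machine of some width $r\le\ell-1$, and (4) holds if $Y=\mathbb R$. Suppose further that $\gamma<\infty$ and that, for $f=f_2\circ f_1$ and some numbers $G_i\ge0$,*

$$L_i(f(x_i)+u)\le L_i(f(x_i))+G_i\|u\|+o(\|u\|)\qquad(u\to0).$$

*Then, for any output space $Y$, either $r=0$ or*

$$r<\frac{\gamma}{\lambda\mu}\sum_{i,j}G_iG_j\|\phi_i-\phi_j\|^2. \tag{8}$$

*In particular, if each $L_i$ is $(G/\ell)$-Lipschitz, then either $r=0$ or*

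$$r<\frac{2\gamma G^2\sigma^2}{\lambda\mu}. \tag{9}$$

The hypothesis of (9) says that the data term is an average of $G$-Lipschitz losses, which may be non-convex and non-smooth. The bound involves neither $\ell$ nor the dimensions of $X$, $Z$ and $Y$.

The averaged square loss $L_i(v)=\|y_i-v\|^2/(2\ell)$ is covered by (8), with $G_i=\|y_i-f(x_i)\|/\ell$. For fixed $f_1$ the problem is convex, so comparison with $f_2=0$ gives $(\sum_iG_i)^2\le\ell^{-1}\sum_i\|y_i\|^2$. The double sum in (8) is at most $2(\sum_iG_i)^2\max_ik(x_i,x_i)$. Every local minimizer therefore satisfies

$$r\le\frac{2\gamma}{\lambda\mu}\,\max_ik(x_i,x_i)\;\frac1\ell\sum_i\|y_i\|^2.$$

### 3.1 Machines with more layers

Consider $f=f_m\circ\dots\circ f_1$ with arbitrary Hilbert spaces between the layers. Let the first kernel be $kA$ with $k(x,x)\le1$. Let the others be radial as in (2), with finite slopes $\gamma_2,\dots,\gamma_m$.

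**Corollary 1.** *Let each $L_i$ be $(G/\ell)$-Lipschitz, let $\lambda_j>0$, and put $L_0=\sum_iL_i(0)$. At every minimizer of $\sum_iL_i(f(x_i))+\frac12\sum_j\lambda_j\|f_j\|^2$ and for every $j<m$, the values of $f_j$ span a space of dimension at most*

$$\frac{2\gamma_{j+1}G^2}{\lambda_j\lambda_{j+1}}\prod_{h=j+2}^{m}\frac{4\gamma_hL_0}{\lambda_h}.$$

## 4 Kernel alignment and optimality of the bounds

In this section $A=I$, $X=\mathbb R^d$, $k(x,x')=x^Tx'$ and $\dim Z\ge d$. Once the second layer is optimized, Problem 2 depends on $W$ only through $M=W^*W$. This can be any positive semi-definite $d\times d$ matrix, and its rank is the width. Put

$$\Psi(M)_{ij}=\psi\big((x_i-x_j)^TM(x_i-x_j)\big).$$

For $c_i\in Y$ and $\theta>0$, consider the following kernel learning problem.

**Problem 3 (Penalized alignment).**

$$\max_{M\succeq0}\ \sum_{i,j}\langle c_i,c_j\rangle\Psi(M)_{ij}-\theta\operatorname{tr}M.$$

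**Lemma 4.** *Suppose that all the maximizers of Problem 3 are non-singular. Then every optimal solution of Problem 2 has width $d$ in each of the following cases.*

1. *$L_i(v)=\frac12\|c_i-v\|^2$, $\mu$ is large enough, and $\lambda=\theta/\mu$.*
2. *$Y=\mathbb R$, $c_i=\pm1/\ell$, $L_i(v)=\frac G\ell|y_i-v|$ with $y_i=\frac G\mu\operatorname{sign}c_i$, and $\lambda\mu=\theta G^2$.*

The first case uses the observation of [1, Lemma 5] that heavy regularization turns least squares into alignment maximization. In both cases, optimal solutions exist by Theorem 1.

**Theorem 3.** *Let $\ell\ge2$. In each of the following settings, there is an instance of Problem 2 with $\ell$ examples and the square loss whose optimal solutions all have width $d$.*

1. *$Y=\mathbb R$, the second kernel is Gaussian, and $d=\lfloor\ell/2\rfloor$.*
2. *$\dim Y\ge\ell-1$, $\psi$ is any profile in (2), and $d=\ell-1$.*

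The first part shows that the factor $1/2$ in (4) cannot be lowered. The second shows that (4) does not extend to arbitrary output spaces.

**Theorem 4.** *Fix any profile $\psi$ in (2), any $\lambda,\mu,G,\bar\sigma>0$, and any positive integer*

$$d<\frac{2\gamma G^2\bar\sigma^2}{\lambda\mu}.$$

*There is a finite data set in $\mathbb R^d\times\mathbb R$ with $\sigma\le\bar\sigma$ such that, for $L_i(v)=\frac G\ell|y_i-v|$, every optimal solution of Problem 2 has width $d$.*

Thus every positive width permitted by (9) occurs. If $\gamma=+\infty$, every positive integer $d$ is allowed in Theorem 4. For the Laplace kernel, for instance, no bound in terms of $\lambda,\mu,G,\sigma$ exists, however strong the regularization.

## 5 Conclusions

For a separable first kernel and a radial second kernel, the representer theorem can control the hidden dimension as well as the number of centers. With real outputs and a Gaussian second kernel, the worst-case width lies between $\lfloor\ell/2\rfloor$ and $\ell/2+\sqrt{2\ell}$. With square regularization and averaged Lipschitz losses, the worst case over all sample sizes is exactly the largest integer strictly below $2\gamma G^2\sigma^2/(\lambda\mu)$ when $\gamma$ is finite, and is unbounded otherwise. The true lower-order term in (4), and the leading constant for a fixed output dimension larger than one, remain open.

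## Appendix (proofs)

The reproducing property gives, for $f_2\in\mathcal H_2$,

$$\|f_2(z)-f_2(z')\|^2\le2\big(1-\psi(\|z-z'\|^2)\big)\|f_2\|^2. \tag{10}$$

Composition with a translation or an orthogonal map of $Z$ is an isometry of $\mathcal H_2$. A self-adjoint operator is said to be *supported on* a subspace if it vanishes on the orthogonal complement.

**Proof of Theorem 1**

We use Lemmas 1–3, which are proved independently below. First, let $Z_0\subseteq Z$ be a finite-dimensional subspace. Any bounded sequence of pairs with $W=WP$ and $\operatorname{range}W\subseteq Z_0$ has a subsequence along which $W$ converges in norm and $f_2$ converges weakly. By (10), the training outputs then converge weakly to those of the limit.

By Lemma 1, we may assume that $(g_1,g_2)$ is reduced. This already gives width at most $\ell-1$.

Now let $Y=\mathbb R$ and $Z_0=\operatorname{span}g_1(X)$. Let $\mathcal C$ be the set of pairs with the same training outputs as $(g_1,g_2)$ and with

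$$W=WP,\qquad \operatorname{range}W\subseteq Z_0,\qquad \|W\|_{\mathcal H_1}\le\|g_1\|,\qquad \|f_2\|\le\|g_2\|.$$

By the compactness just noted, $\|f_2\|$ attains its minimum on $\mathcal C$. Among the minimizers, choose one of least width $r$. It is reduced, since otherwise replacing $f_2$ by the minimum norm interpolant of its values at the $\zeta_p$ would lower its norm. If $J=\emptyset$, then $f_2=0$ and minimality gives $r=0$. Assume $J\ne\emptyset$.

A deformation as in Lemma 3 would stay in $\mathcal C$ for small $t>0$ and lower $\|f_2\|$. Hence

$$\dim E_1\le|J|/2+\sqrt{2n}-1. \tag{11}$$

Let $E_0$ be the orthogonal complement of $E_1$ in $E$, and let $r_0=\dim E_0$. We bound $r_0$ by the rank reduction of [9, 10]. Fix $q_0\in J$ and put $u_p=\zeta_p-\zeta_{q_0}$. If $r_0(r_0+1)/2>n-|J|$, there is a non-zero self-adjoint $S$ supported on $E_0$ such that

$$\langle u_p,Su_p\rangle=0\qquad(p\notin J).$$

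Since $Su_q=0$ for $q\in J$, we have $\Delta_{pq}=0$ for all $p$ and all $q\in J$.

Choose the sign of $S$ so that $\operatorname{tr}(SC)\le0$. As $C$ is positive definite on $E$, the operator $S$ has a negative eigenvalue. So there is $t>0$ for which $I+tS$ is positive semi-definite and singular. Let $\zeta_p(t)=W_t\phi_i$ for $i\in I_p$. By (5), the pair

$$\Big(W_t,\ \sum_{q\in J}\psi(\|\cdot-\zeta_q(t)\|^2)\beta_q\Big)$$

has the same training outputs, the same second norm and no larger first norm. It lies in $\mathcal C$ and has smaller width, a contradiction. Therefore

$$2r_0-1\le r_0(r_0+1)/2\le n-|J|,$$

where the first inequality holds for every integer $r_0$. Together with (11), this gives $r\le n/2+\sqrt{2n}-1/2$. Since $n\le\ell$, (4) follows.

The statement about the infimum follows from the monotonicity of the $R_j$. For existence, take a minimizing sequence of reduced pairs. It is bounded because the $R_j$ tend to $+\infty$. If $\dim Z<\infty$, take $Z_0=Z$. Otherwise $A=I$, and we fix a subspace $Z_0$ of dimension $\ell$. Replacing each pair by $(OW,f_2\circ O^{-1})$, for a suitable orthogonal map $O$, moves its range into $Z_0$ without changing the objective. A subsequence now converges as above, and its limit is optimal by lower semi-continuity. ∎

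**Proof of Lemma 1**

For a reduced pair, $W=WP$ has rank $r\le\ell-1$. If $e_1,\dots,e_r$ is an orthonormal basis of $E$, then

$$f_1(x)=\sum_s\langle W^*e_s,\phi(x)\rangle e_s,$$

and each $W^*e_s$ is a linear combination of the $\phi_i$. Thus $f_1(x)=\sum_ik(x,x_i)Aa_i$ with $Aa_i\in E$. These vectors span $E$ because the values of $f_1$ do. This is (3).

For a general pair, the vector $e=W(I-P)\phi_i$ does not depend on $i$. If $W\ne WP$, follow the path

$$\big(W-tW(I-P),\ f_2(\cdot+te)\big),\qquad 0\le t\le1.$$

The training outputs and the second norm are constant, and the first norm strictly decreases. The path is continuous because translations are isometries that act continuously on kernel sections, whose span is dense.

Once $W=WP$, put $\Psi=(\psi(D_{pq}))$, $v_p=f_2(\zeta_p)$ and $\beta=\Psi^{-1}v$. Let $\bar f_2=\sum_p\psi(\|\cdot-\zeta_p\|^2)\beta_p$. The difference $f_2-\bar f_2$ vanishes at every $\zeta_p$, so it is orthogonal to $\bar f_2$. If it is non-zero, the segment from $f_2$ to $\bar f_2$ preserves the training outputs and strictly decreases the second norm. ∎

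**Proof of Lemma 2**

Write the polar decomposition $W=U(W^*W)^{1/2}$, where $U$ maps $(\ker W)^\perp$ isometrically onto $E$. Define

$$W_t=U\big(W^*(I+tS)W\big)^{1/2},\qquad C=WU^*A^{-1}UW^*\big|_E.$$

Then $W_t^*W_t=W^*(I+tS)W$. This gives the rank, the identity $W_t=W_tP$ and the distances in (5). Moreover,

$$\|A^{-1/2}W_t\|_{HS}^2=\operatorname{tr}\big(U^*A^{-1}U\,W^*(I+tS)W\big)=\operatorname{tr}\big((I+tS)C\big).$$

Since $A^{-1}\succeq I$, we have $C\succeq WW^*$.

For small $|t|$, the hidden points $\zeta_p(t)$ remain distinct and have the same index sets $I_p$. Their kernel matrix $\Psi(t)=(\psi(D_{pq}+t\Delta_{pq}))$ is positive definite. It is smooth in $t$ even if $\gamma=+\infty$, because its diagonal is constant and $D_{pq}>0$ for $p\ne q$.

Let $f_{2,t}$ have centers $\zeta_p(t)$ and coefficients $\Psi(t)^{-1}v$, where $v_p=f_2(\zeta_p)$. It depends continuously on $t$, preserves the training outputs, and satisfies

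$$N(t)=\sum_{p,q}(\Psi(t)^{-1})_{pq}\langle v_p,v_q\rangle.$$

Differentiating the inverse gives (6). For $Y=\mathbb R$, a second differentiation gives

$$N''(0)=2(\dot\Psi\beta)^T\Psi(0)^{-1}(\dot\Psi\beta)-\beta^T\Psi''(0)\beta,$$

and (7) follows. ∎

**Proof of Lemma 3**

If $|J|=1$, then $E_1=\{0\}$ and the hypothesis fails. So $|J|\ge2$. Partition $J=J_1\cup J_2$ so that $\beta$ has constant sign on $J_2$ and

$$1\le m:=|J_1|\le|J|/2.$$

For $J_1$, take the indices of the less frequent sign, or a single index if all signs agree.

Fix $q_0\in J_1$ and put $u_p=\zeta_p-\zeta_{q_0}$. Let $V$ be the orthogonal complement of $\operatorname{span}\{u_q:q\in J_1\}$ in $E_1$. Then $s:=\dim V\ge\dim E_1-m+1$. On self-adjoint operators $S$ supported on $V$, impose the homogeneous linear equations

$$\langle u_p,Su_p\rangle=0\quad(p\in J_2),\qquad (\dot\Psi\beta)_p=0\quad(p\in\{1,\dots,n\}\setminus J_1). \tag{12}$$

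Their number is $T=|J|+n-2m\ge n\ge2$. If $s(s+1)/2\le T$, then

$$\dim E_1\le m-1+\sqrt{2T}=\frac{|J|+n}{2}-1+\Big(\sqrt{2T}-\frac T2\Big)\le\frac{|J|}{2}-1+\sqrt{2n},$$

because $\sqrt{2T}-T/2$ is non-increasing for $T\ge2$. This contradicts the hypothesis. Hence (12) has a solution $S\neq0$, and we choose its sign so that $\operatorname{tr}(SC)\le0$.

For $q\in J_1$ we have $Su_q=0$. Consequently

$$\Delta_{pq}=\langle u_p,Su_p\rangle=0\qquad(p\in J,\ q\in J_1).$$

Since $\beta$ vanishes outside $J$, this gives $(\dot\Psi\beta)_q=0$ for $q\in J_1$ as well. Thus $\dot\Psi\beta=0$, and (7) yields $N'(0)=0$ and

$$N''(0)=-4\sum_{\substack{p,q\in J_2\\p\ne q}}\beta_p\beta_q\,\psi''(D_{pq})\,\langle u_p,Su_q\rangle^2.$$

Every weight $\beta_p\beta_q\psi''(D_{pq})$ in this sum is positive. If $N''(0)$ were zero, then $\langle u_p,Su_q\rangle=0$ for all $p,q\in J$. These vectors span $E_1\supseteq V$, so $S$ would be zero. Hence $N''(0)<0$. ∎

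**Proof of Theorem 2**

By Lemma 1, a local minimizer is reduced. Along the deformations of Lemma 2 the losses are constant, so the derivative of the regularization term vanishes at $t=0$. For every self-adjoint $S$ on $E$, this gives

$$\lambda\operatorname{tr}(SC)=\mu\sum_{p\ne q}\langle\beta_p,\beta_q\rangle\psi'(D_{pq})\Delta_{pq}. \tag{13}$$

Let $Y=\mathbb R$, and take for $S$ the projection onto the orthogonal complement of $E_1$ in $E$. The right side of (13) vanishes and $C$ is positive definite, so $E=E_1$. If $J=\emptyset$, this gives $r=0$. Otherwise Lemma 3 and local minimality give (11), hence (4).

Now let $Y$ be arbitrary. Fix $p$, and choose $h\in\mathcal H_2$ with $h(\zeta_p)=\beta_p$ and $h(\zeta_q)=0$ for $q\neq p$. Then $\langle f_2,h\rangle=\|\beta_p\|^2$. Replacing $f_2$ by $f_2-th$, with $t\downarrow0$, changes the objective by at most

$$t\|\beta_p\|\sum_{i\in I_p}G_i-t\mu\|\beta_p\|^2+o(t).$$

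Therefore

$$\mu\|\beta_p\|\le\sum_{i\in I_p}G_i. \tag{14}$$

Suppose $r>0$, and take $S=(WW^*|_E)^{-1}$. Since $C\succeq WW^*$, we have $\operatorname{tr}(SC)\ge r$. Since $W^*SW$ is an orthogonal projection,

$$0\le\Delta_{pq}\le\|\phi_i-\phi_j\|^2\qquad(i\in I_p,\ j\in I_q).$$

Using (13) and (14),

$$\lambda r\le\mu\sum_{p\ne q}\|\beta_p\|\|\beta_q\|\,|\psi'(D_{pq})|\,\Delta_{pq}<\mu\gamma\sum_{p\ne q}\|\beta_p\|\|\beta_q\|\Delta_{pq}\le\frac\gamma\mu\sum_{i,j}G_iG_j\|\phi_i-\phi_j\|^2.$$

The middle inequality is strict because $|\psi'(D_{pq})|<\gamma$ and at least one term is positive. This proves (8). The choice $G_i=G/\ell$ gives (9). ∎

**Proof of Corollary 1**

Comparison with the zero architecture gives $\|f_h\|^2\le2L_0/\lambda_h$. By (10) and the inequality $1-\psi(s)\le\gamma s$, the squared Lipschitz constant of $f_h$ is at most $4\gamma_hL_0/\lambda_h$ for $h\ge2$.

With the other layers fixed, $(f_j,f_{j+1})$ solves Problem 2 for the propagated inputs and the losses $L_i\circ f_m\circ\dots\circ f_{j+2}$. The variance of those inputs in feature space is at most one. Apply (9). ∎

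**Proof of Lemma 4**

The following elementary fact is used here and in the remaining proofs.

*Stability.* Let $\Phi$ be continuous on a non-empty closed subset of a Euclidean space, with compact superlevel sets. Let $O$ be a relatively open set containing all its maximizers. Then $O$ contains all the maximizers of any function that is uniformly close enough to $\Phi$. Indeed, the supremum of $\Phi$ outside $O$ is strictly below its maximum.

In the first case, minimizing over $f_2$ leaves the ridge regression value

$$Q(M)=\frac\mu2\sum_{i,j}\big((\Psi(M)+\mu I)^{-1}\big)_{ij}\langle c_i,c_j\rangle+\frac{\theta}{2\mu}\operatorname{tr}M.$$

Since $0\preceq\Psi(M)\preceq\ell I$, we have $\mu(\Psi(M)+\mu I)^{-1}=I-\Psi(M)/\mu+O(\mu^{-2})$ uniformly in $M$. Hence $\mu\sum_i\|c_i\|^2-2\mu Q(M)$ converges uniformly to the objective of Problem 3 as $\mu\to\infty$. Apply stability, with $O$ the set of non-singular matrices.

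In the second case, $L_i(v)\ge G^2/(\mu\ell)-Gc_iv$, with equality when $|v|\le G/\mu$. For these affine minorants, the optimal second layer is

$$f_2=\frac G\mu\sum_ic_i\,\psi(\|\cdot-Wx_i\|^2).$$

It is bounded by $G/\mu$ in absolute value, so it is also optimal for the losses $L_i$. The resulting value is

$$\frac{G^2}{\mu}-\frac{G^2}{2\mu}\big(c^T\Psi(M)c-\theta\operatorname{tr}M\big).$$

Its minimizers are exactly the maximizers of Problem 3. ∎

**Proof of Theorem 3**

By Lemma 4, it suffices to construct instances of Problem 3 with only non-singular maximizers.

*Part 1.* After rescaling the inputs, assume $\psi(s)=e^{-s/2}$. For $w\in\mathbb R^d$, let $K_w=e^{-\|\cdot-w\|^2/2}$. We shall choose parameters $\varepsilon_j,\tau_j>0$ and $\delta_j$, with $\delta_j>0$ for $j<d$ and $\delta_d=0$. For $w=(w_1,\dots,w_m)\in(\mathbb R^d)^m$, set

$$h_m=K_0-\sum_{j=1}^m\varepsilon_j\big(K_{w_j}-\delta_jK_{2w_j}\big),\qquad \Phi_m(w)=\|h_m\|^2-2\sum_{j=1}^m\varepsilon_j\tau_j\|w_j\|^2,$$

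where $\|h_m\|$ is the Gaussian RKHS norm. This norm and $\sup|h_m|$ are bounded independently of $w$. Hence $\Phi_m$ has a non-empty compact set $\mathcal M_m$ of maximizers.

The function $\Phi_d$ is the objective of an instance of Problem 3. To see this, let $e_j$ be the standard basis, put $\theta=1$ and $\alpha_j=(2\varepsilon_j\tau_j)^{-1/2}$, and take the pairs $(x_i,c_i)$ to be

$$(0,1),\qquad(\alpha_je_j,-\varepsilon_j),\qquad(2\alpha_je_j,\varepsilon_j\delta_j),\qquad j=1,\dots,d.$$

The correspondence is $M=W^TW$ and $w_j=\alpha_jWe_j$, with $W$ a $d\times d$ matrix. The last example has label zero, and we delete it if $\ell=2d$. It remains to choose the parameters so that every tuple in $\mathcal M_d$ is linearly independent.

We proceed by induction on $m$, maintaining two properties:

- (a) Every $w\in\mathcal M_m$ is linearly independent.
- (b) If $m<d$, then $\omega_m(w):=1-\sum_{j\le m}\varepsilon_je^{\|w_j\|^2}/(4\delta_j)>0$ on $\mathcal M_m$.

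Both hold for $m=0$. Suppose they hold for some $m<d$, and write $\varepsilon,\tau,\delta$ for the next parameters. Expanding the square gives

$$\Phi_{m+1}(w,z)=\Phi_m(w)-2\varepsilon B_\delta(w,z)+\varepsilon^2\|K_z-\delta K_{2z}\|^2, \tag{15}$$

where

$$B_\delta(w,z)=h_m(z)-\delta h_m(2z)+\tau\|z\|^2.$$

*Choice of $\tau$.* Fix $w\in\mathcal M_m$ and let $V=\operatorname{span}\{w_1,\dots,w_m\}$. We have

$$e^{\|z\|^2/2}h_m(z)=1+\sum_{j\le m}\varepsilon_j\Big(\delta_je^{2\langle z,w_j\rangle-2\|w_j\|^2}-e^{\langle z,w_j\rangle-\|w_j\|^2/2}\Big).$$

The $j$-th bracket is a quadratic polynomial in $e^{\langle z,w_j\rangle}$. Its minimum is $-e^{\|w_j\|^2}/(4\delta_j)$, attained exactly when

$$\langle z,w_j\rangle=\tfrac32\|w_j\|^2-\log(2\delta_j).$$

By (a), these $m$ equations have a unique solution $z^\circ\in V$, which depends continuously on $w$. Consequently

$$B_0(w,z)\ge\omega_m(w)e^{-\|z\|^2/2}+\tau\|z\|^2, \tag{16}$$

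with equality exactly on $z^\circ+V^\perp$.

By (b) and compactness, we can fix $\tau>0$ so small that

$$\rho(w):=2\log\frac{\omega_m(w)}{2\tau}>\|z^\circ\|^2\qquad\text{for all }w\in\mathcal M_m.$$

The right side of (16) is minimized exactly when $\|z\|^2=\rho(w)$. Since $m<d$, the space $V^\perp$ is non-zero. The minimizers of $B_0(w,\cdot)$ are therefore the points $z^\circ+e$ with $e\in V^\perp$ and $\|e\|^2=\rho(w)-\|z^\circ\|^2>0$. In particular, every minimizer of $B_0$ on $\mathcal M_m\times\mathbb R^d$ is a linearly independent tuple.

*Choice of $\delta$.* As $\delta\to0$, $B_\delta$ converges uniformly to $B_0$. By stability, all the minimizers of $B_\delta$ on $\mathcal M_m\times\mathbb R^d$ are linearly independent for small $\delta\ge0$. Fix such a $\delta$, positive if $m+1<d$ and zero if $m+1=d$. Let $(w^*,z^*)$ be one of these minimizers.

*Choice of $\varepsilon$.* Let $(w^\varepsilon,z^\varepsilon)$ be any maximizer of $\Phi_{m+1}$. Comparing it with $(w^*,z^*)$ in (15) gives

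$$0\le\max\Phi_m-\Phi_m(w^\varepsilon)\le2\varepsilon\big(B_\delta(w^*,z^*)-B_\delta(w^\varepsilon,z^\varepsilon)\big)+(1+\delta)^2\varepsilon^2.$$

Hence $B_\delta(w^\varepsilon,z^\varepsilon)\le B_\delta(w^*,z^*)+O(\varepsilon)$, which keeps $z^\varepsilon$ bounded as $\varepsilon\to0$. Since $B_\delta$ is bounded below, we also have $\Phi_m(w^\varepsilon)\to\max\Phi_m$, which keeps $w^\varepsilon$ bounded. Every limit point of $(w^\varepsilon,z^\varepsilon)$ thus minimizes $B_\delta$ on $\mathcal M_m\times\mathbb R^d$.

Linear independence is an open condition, so (a) holds at level $m+1$ for all small $\varepsilon$. If $m+1<d$, then

$$\omega_{m+1}(w^\varepsilon,z^\varepsilon)=\omega_m(w^\varepsilon)-\frac{\varepsilon\, e^{\|z^\varepsilon\|^2}}{4\delta}$$

has lower limit at least $\min_{\mathcal M_m}\omega_m>0$. So (b) also holds for small $\varepsilon$, and the induction is complete.

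*Part 2.* Let $x_1,\dots,x_\ell$ be the unit vertices of a centered regular simplex in $\mathbb R^{\ell-1}$, and let the $c_i$ be their images under a linear isometry into $Y$. The objective of Problem 3 is

$$\ell-\frac1{\ell-1}\sum_{i\ne j}\psi\big((x_i-x_j)^TM(x_i-x_j)\big)-\theta\operatorname{tr}M.$$

The squared distances $(x_i-x_j)^TM(x_i-x_j)$ determine $M$, and $\psi$ is strictly convex. The objective is therefore strictly concave and has a unique maximizer. By symmetry all its distances are equal, so it is $sI$ for some $s\ge0$. For small $\theta$, the value at $I$ exceeds the value at $0$, and hence $s>0$. ∎

**Proof of Theorem 4**

Put $\theta=\lambda\mu/G^2$. Choose a rational $\varepsilon\in(0,1/3)$ and $\sigma_0\in(0,\bar\sigma)$ such that

$$\theta d<2(1-2\varepsilon)\gamma\sigma_0^2. \tag{17}$$

Let $\xi,\xi_1,\xi_2,\dots$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariance $\frac{\sigma_0^2}{\varepsilon d}I$. Whenever $\varepsilon\ell$ is an integer, take $(1-\varepsilon)\ell$ copies of the origin with $c_i=1/\ell$, and the points $\xi_1,\dots,\xi_{\varepsilon\ell}$ with $c_i=-1/\ell$.

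Almost surely, the empirical law of the $\xi_j$ converges weakly to the law of $\xi$, and $\ell^{-1}\sum_i\|x_i\|^2\to\sigma_0^2$. Fix such a realization. Then $\sigma\le\bar\sigma$ for large $\ell$.

Since $\xi_1-\xi_2$ has the law of $\sqrt2\,\xi$, the objective of Problem 3 converges to

$$\Phi(M)=(1-\varepsilon)^2-\mathbb E\,\chi(\xi^TM\xi)-\theta\operatorname{tr}M,\qquad \chi(s)=2\varepsilon(1-\varepsilon)\psi(s)-\varepsilon^2\psi(2s).$$

The convergence is uniform on compact sets of matrices, because the integrands are bounded and jointly continuous, and the empirical laws are tight. Since $0\le c^T\Psi(M)c\le1$, all maximizers of these objectives and of $\Phi$ lie in the compact set $\{M\succeq0:\theta\operatorname{tr}M\le1\}$.

As $\psi''$ is decreasing,

$$\chi''(s)\ge2\varepsilon(1-3\varepsilon)\psi''(s)>0\qquad(s>0).$$

Thus $\Phi$ is strictly concave. It is also invariant under orthogonal conjugation, so its unique maximizer is $s_*I$ for some $s_*\ge0$.

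As $|\psi'|$ is decreasing, $\chi(0)-\chi(s)\ge2\varepsilon(1-2\varepsilon)(1-\psi(s))$. Fatou's lemma, the identity $\mathbb E\|\xi\|^2=\sigma_0^2/\varepsilon$ and (17) now give

$$\liminf_{s\downarrow0}\frac{\Phi(sI)-\Phi(0)}{s}\ge2(1-2\varepsilon)\gamma\sigma_0^2-\theta d>0.$$

This also holds when $\gamma=+\infty$. Hence $s_*>0$. By stability, all the maximizers of Problem 3 are non-singular for large $\ell$. The second case of Lemma 4 completes the proof. ∎
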